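# Uncomputability of a Symmetric Structural Intervention Distance, with an Optimal Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural intervention distance (SID) of Peters and Bühlmann is not symmetric. One remedy they suggest is to compare the intervention distributions of two DAGs only on distributions that are Markov with respect to both. We study this distance over distributions with a strictly positive density, continuous variables being allowed. It is zero exactly when no edge has opposite directions in the two graphs. With a single such edge, no algorithm can approximate it substantially better than by guessing, whatever its running time. For graphs on $p$ nodes, neither an additive error of $(1/2-\delta)\,p(p-1)$ with fixed $\delta>0$ nor an approximation ratio of $o(p^2)$ is attainable, even if the graphs are sparse. Trivial estimates match both bounds.

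## 1 Introduction

Two causal DAGs $\mathcal G$ and $\mathcal H$ can be compared by counting the interventions on which they disagree. The SID (Peters and Bühlmann, 2015) does this by treating $\mathcal G$ as the truth. If neither graph is privileged, its authors propose averaging the two directions. In their Section 2.4.4 they also mention a slight change of the definition, in which the observational distribution must be Markov with respect to both graphs. We ask how much of their graphical characterization and algorithm can be extended to this version. The test for distance zero has a simple counterpart, but the value cannot be computed or even roughly estimated.

We consider variables $X_1,\dots,X_p$ and often identify them with their nodes. A distribution is *positive* if it has a strictly positive density $p(\cdot)$ with respect to a product of Lebesgue or counting measures. This makes all conditional densities below well defined. Densities are compared almost everywhere. Appendix A collects further terminology.

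Sections 1.1 and 1.2 recall the SID and related work. Section 2 defines the distance and states the results, and Section 3 describes the construction. The proofs are in the appendices.

### 1.1 Structural Intervention Distance

Write $\mathbf{PA}^{\mathcal G}_i$ for the parents of $i$ in $\mathcal G$. Parent adjustment sets $p_{\mathcal G}(x_j\mid \mathrm{do}(x_i))=p(x_j)$ if $j\in\mathbf{PA}^{\mathcal G}_i$, and otherwise

$$p_{\mathcal G}(x_j\mid \mathrm{do}(x_i))=\int p(x_j\mid x_i,\mathbf{pa}_i)\,p(\mathbf{pa}_i)\,d\mathbf{pa}_i. \tag{1}$$

For a distribution that is Markov with respect to $\mathcal G$, this is a marginal of the truncated factorization (Pearl, 2009). In particular, it equals $p(x_j)$ unless $j$ is a descendant of $i$.

The number $\mathrm{SID}(\mathcal G,\mathcal H)$ counts the pairs $(i,j)$ for which $p_{\mathcal G}$ and $p_{\mathcal H}$ differ under some distribution that is Markov with respect to $\mathcal G$. Henckel et al. (2024) compute it in time $O(p^3)$, and in time $O(p^2)$ for sparse graphs. The averaged version is therefore easy to compute as well.

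### 1.2 Undecidability of Conditional Independence

Implication between conditional independence statements is undecidable (Li, 2023; Kühne and Yashfe, 2022). The closest result to ours is due to Li (2024): it is undecidable whether two DAGs jointly imply a given conditional independence. These proofs use functional dependences between variables, which positivity excludes and which can leave (1) undefined. They also concern a single statement. We need to control almost all $p(p-1)$ comparisons at once, with graphs that disagree on the direction of only one edge.

We borrow reversible counter machines from Morita (1996), and the representation of correlated regression residuals by hidden common causes from Richardson and Spirtes (2002). Building a finite algebraic model from the words of a halting computation is an idea of Gurevich (1966).

## 2 A Symmetric Structural Intervention Distance

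### 2.1 Motivation and Definition

Let $\mathcal M(\mathcal G,\mathcal H)$ be the set of positive distributions that are Markov with respect to both graphs. These are the distributions that refute neither of them.

**Example 1.** Let $\mathcal G$ be $1\to2\to3$ and let $\mathcal H$ be $1\to2\leftarrow3$. Both $\mathrm{SID}(\mathcal G,\mathcal H)$ and $\mathrm{SID}(\mathcal H,\mathcal G)$ count the pairs $(2,3)$, $(3,2)$ and $(3,1)$. On $\mathcal M(\mathcal G,\mathcal H)$, however, both graphs predict that intervening on $X_3$ leaves $X_1$ unchanged. Only two disagreements remain.

**Definition 2.** The distance $\mathrm{SID}_\cap(\mathcal G,\mathcal H)$ is the number of pairs $(i,j)$, $i\ne j$, such that

$$p_{\mathcal G}(x_j\mid \mathrm{do}(x_i))\neq p_{\mathcal H}(x_j\mid \mathrm{do}(x_i))$$

for some distribution in $\mathcal M(\mathcal G,\mathcal H)$.

This is the variant suggested by Peters and Bühlmann, with positivity made explicit. It is symmetric and lies between $0$ and $p(p-1)$.

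### 2.2 Properties

Call an edge *reversed* if it is $i\to j$ in $\mathcal G$ and $j\to i$ in $\mathcal H$.

**Proposition 3.** *If no edge is reversed, then $\mathrm{SID}_\cap(\mathcal G,\mathcal H)=0$. Otherwise $\mathrm{SID}_\cap(\mathcal G,\mathcal H)\ge2$.*

The proof is in Appendix B. Our main result concerns the very next case, a single reversed edge. By a *machine* we mean a reversible two-counter machine as defined in Appendix C. Whether a machine halts is undecidable.

**Theorem 4.** *Given a machine $M$ and integers $K\ge2$ and $N\ge1$, one can compute DAGs $\mathcal G,\mathcal H$ on $p=KN+q$ nodes, where $q$ depends only on $M$ and $K$, with the following properties.*

*(a) Exactly one edge is reversed, and each graph has at most $5p+q^2$ edges.*

*(b) If $M$ does not halt, then $\mathrm{SID}_\cap(\mathcal G,\mathcal H)\le q^2$.*

*(c) If $M$ halts, then $\mathrm{SID}_\cap(\mathcal G,\mathcal H)\ge K(K-1)N^2$.*

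As $N$ grows, the distance either stays bounded or reaches asymptotically at least a fraction $1-1/K$ of its maximum. No algorithm can tell which.

**Corollary 5.** *Let $A$ be a computable rational-valued function on the pairs of DAGs that have exactly one reversed edge and at most $6p$ edges each.*

*(1) For every $\delta>0$ there are such pairs, with $p$ arbitrarily large, for which $|A-\mathrm{SID}_\cap|>(1/2-\delta)\,p(p-1)$.*

*(2) There is no function $r(p)=o(p^2)$ such that $\mathrm{SID}_\cap\le A\le r(p)\,\mathrm{SID}_\cap$ for all such pairs.*

Both results are proved in Appendix F. The bounds are sharp. The constant estimate $p(p-1)/2$ has error at most $p(p-1)/2$. Reporting $p(p-1)$ if some edge is reversed, and $0$ otherwise, has ratio at most $p(p-1)/2$ by Proposition 3. That proposition also shows that the number of reversed edges cannot be lowered.

**Remark 6.** Part (b) holds for all positive distributions. Part (c) uses Gaussian distributions with vector-valued nodes, which can be recoded as positive distributions of real-valued variables (Appendix A). The results therefore hold both for Definition 2 and for its restriction to Gaussian vectors of arbitrary dimension. We do not claim them for the restriction to finite state spaces. For scalar Gaussian variables the defining conditions are semialgebraic, so that restriction is computable.

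## 3 Construction

### 3.1 A Switch

The main component is a pair of graphs in which a source of the first graph and a source of the second can be dependent exactly when $M$ halts.

**Proposition 7.** *Given a machine $M$, one can compute DAGs $\mathcal G_0,\mathcal H_0$ on a common node set, with nodes $s,t$ satisfying*

$$\mathbf{PA}^{\mathcal G_0}_s=\emptyset,\qquad \mathbf{PA}^{\mathcal H_0}_t=\emptyset,\qquad \mathbf{PA}^{\mathcal H_0}_s=\{t\}, \tag{2}$$

*such that the following holds.*

*(i) If $M$ does not halt, then $X_s\perp\!\!\!\perp X_t$ throughout $\mathcal M(\mathcal G_0,\mathcal H_0)$.*

*(ii) If $M$ halts, then $\mathcal M(\mathcal G_0,\mathcal H_0)$ contains a Gaussian distribution in which $X_s$ and $X_t$ are correlated standard normal scalars.*

The proof is in Appendices C and D. Condition (2) is what allows the optimal gap. It lets dependence pass through the switch in opposite directions in the two graphs. It also lets us insert many nodes between $t$ and $s$ in the second graph, all of which become independent of their parent if $M$ does not halt.

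### 3.2 Amplification

For each $k=1,\dots,K$, take

- a block $\mathbf I_k$ of $N$ nodes;
- a copy $\mathbf S_k$ of the switch, with terminals $s_k,t_k$, that carries $\mathcal G_0$ in the first graph and $\mathcal H_0$ in the second;
- a copy $\mathbf S'_k$, with terminals $s'_k,t'_k$, in which the two graphs are exchanged.

For all $i\in\mathbf I_k$ and all $l>k$, add the edges

$$\begin{aligned}
\mathcal G_1:&\quad t'_k\to i,\quad i\to s_k,\quad i\to s'_k,\quad t_k\to t'_l,\\
\mathcal H_1:&\quad t_k\to i,\quad i\to s_k,\quad i\to s'_k,\quad t'_l\to t_k.
\end{aligned}$$

By (2), both graphs are acyclic. A topological order of $\mathcal G_1$ lists $t'_k$, then $\mathbf I_k$, then the rest of $\mathbf S'_k$, then $\mathbf S_k$, for increasing $k$. For $\mathcal H_1$, exchange primed and unprimed symbols and let $k$ decrease.

### 3.3 A Single Reversed Edge

The graphs $\mathcal G_1,\mathcal H_1$ have many reversed edges. We obtain the graphs of Theorem 4 by applying the following general transformation, proved in Appendix E.

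**Proposition 8.** *Let $\mathcal G_1,\mathcal H_1$ be DAGs on $\mathbf V$ with $r\geq1$ reversed edges. One can compute DAGs $\mathcal G,\mathcal H$ on $\mathbf V$ and $r+2$ further nodes, with exactly one reversed edge, such that:*

*(i) the $\mathbf V$-marginal of every distribution in $\mathcal M(\mathcal G,\mathcal H)$ lies in $\mathcal M(\mathcal G_1,\mathcal H_1)$;*

*(ii) every Gaussian distribution in $\mathcal M(\mathcal G_1,\mathcal H_1)$ is the $\mathbf V$-marginal of a Gaussian distribution in $\mathcal M(\mathcal G,\mathcal H)$;*

*(iii) a node of $\mathbf V$ that lies on no reversed edge keeps its parents, and gains at most two edges, in each graph.*

## 4 Conclusions

Requiring the Markov property for both graphs turns the SID from a polynomial-time quantity into one that, over positive distributions, admits no nontrivial worst-case approximation. This rules out a checkable graphical criterion for it and supports the averaged SID as the practical symmetrization. We leave open whether $\mathrm{SID}_\cap\le k$ is decidable for each fixed $k\ge2$, and whether the full gap persists for finite state spaces.

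## Appendix A. Terminology

For a distribution with a density, the Markov property is equivalent to factorization according to the DAG (Lauritzen, 1996). A path between $u$ and $w$ that is open given $\mathbf S$ contains only ancestors of $\{u,w\}\cup\mathbf S$, where a node counts as its own ancestor.

Marginals of positive distributions are positive. Positive distributions have the *intersection property*:

$$A\perp\!\!\!\perp B\mid C,D\quad\text{and}\quad A\perp\!\!\!\perp C\mid B,D\quad\Longrightarrow\quad A\perp\!\!\!\perp (B,C)\mid D.$$

Indeed, $p(a\mid b,c,d)$ agrees almost everywhere with a function free of $b$ and with a function free of $c$. By Fubini's theorem it agrees with a function free of both.

A *Gaussian distribution* is a centered, nondegenerate joint normal law in which each node carries a vector of some finite dimension. Such vectors can be replaced by real variables. Applying the normal distribution function and interleaving binary digits gives an isomorphism, up to null sets, from $\mathbb R^d$ to $\mathbb R$, each with its standard normal measure. Applied at every node, it yields a law equivalent to Lebesgue measure on $\mathbb R^p$. It preserves conditional independences and whether two instances of (1) agree.

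## Appendix B. Proof of Proposition 3

Suppose the edge between $i$ and $j$ is reversed. Let $X_i,X_j$ be correlated normal variables and let all other variables be independent. This distribution lies in $\mathcal M(\mathcal G,\mathcal H)$, and it shows that both $(i,j)$ and $(j,i)$ are counted.

Now suppose that no edge is reversed. We show that every distribution in $\mathcal M(\mathcal G,\mathcal H)$ is Markov with respect to the graph of common edges. The two truncated factorizations then coincide. We use induction on the total number of nodes and edges. Let $z$ be a sink of $\mathcal G$.

*Case 1: $z$ is also a sink of $\mathcal H$.* By intersection, $z$ is independent of all remaining nodes given $\mathbf{PA}^{\mathcal G}_z\cap\mathbf{PA}^{\mathcal H}_z$. Remove $z$ and apply the induction hypothesis.

*Case 2: $z$ has a child in $\mathcal H$.* Let $c$ be its last child in a topological order of $\mathcal H$. Let $\mathbf A$ be the nodes before $c$ other than $z$, and let $\mathbf B$ be the nodes after $c$. Since $c\notin\mathbf{PA}_z^{\mathcal G}$, the graph $\mathcal G$ gives $z\perp\!\!\!\perp c\mid\mathbf A,\mathbf B$. Since $\mathbf B$ contains no child of $z$, the graph $\mathcal H$ gives $z\perp\!\!\!\perp\mathbf B\mid\mathbf A,c$. Intersection yields $z\perp\!\!\!\perp c\mid\mathbf A$.

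Combine this, again by intersection, with $c\perp\!\!\!\perp\mathbf A\setminus\mathbf{PA}^{\mathcal H}_c\mid\mathbf{PA}^{\mathcal H}_c$. It follows that $c$ is independent of its other predecessors given $\mathbf{PA}^{\mathcal H}_c\setminus\{z\}$. Delete $z\to c$ from $\mathcal H$ and apply the induction hypothesis. ∎

## Appendix C. Machines and Stacks

A *machine* has two counters with values in $\{0,1,2,\dots\}$, finitely many states and finitely many commands. A command leads from one state to another. It increments a counter, decrements a positive counter, does nothing, or is a test that applies only if a given counter is zero, or only if it is positive.

Two distinct commands leaving the same state must be the two opposite tests of one counter (*determinism*). The same is required of two distinct commands entering the same state (*reversibility*). No command enters the initial state, both counters start at zero, and the first command is an increment. The machine halts when no command applies.

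Morita (1996) showed that deterministic reversible two-counter machines with this instruction set simulate arbitrary deterministic counter machines. An input can be loaded by initial increments. Hence halting is undecidable for machines.

We translate a machine into a system without states. It has disjoint finite alphabets $\mathbf L$ and $\mathbf R$. A *configuration* is a pair of stacks, one word over each alphabet, written from bottom to top.

A *rule* $(u,v;w)$ has $u,v$ in one alphabet and $w$ in the other. It allows us to push $v$ onto a stack with top $u$, or to undo such a push, while the other stack has top $w$. We then write $u\prec v$ and call $u$ and $v$ *adjacent*. Put

$$\mathbf N_w=\{u:\text{some }(u,v;w)\text{ is a rule}\},\qquad \mathbf P_w=\{v:\text{some }(u,v;w)\text{ is a rule}\}.$$

**Lemma 9.** *From a machine $M$ one can compute such a system, with letters $a,e\in\mathbf L$, letters $b,f\in\mathbf R$, and data letters $0,1,2,3,4$ in each alphabet, that has the following properties. Here $\mathcal C$ is the set of configurations reachable from $(a,b)$.*

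*(S1) There are no letters with $u\prec u$ or $u\prec v\prec u$. The data letters $1$ and $3$ are not adjacent.*

*(S2) For every $w$, the sets $\mathbf N_w$ and $\mathbf P_w$ are disjoint, no two letters of $\mathbf P_w$ are adjacent, and each letter of $\mathbf N_w$ is adjacent to exactly one letter of $\mathbf P_w$.*

*(S3) The rules that mention $a,e,b$ or $f$ are*

$$(a,e;b),\quad(b,0_R;e),\quad(a,e;0_R),\quad(0_R,f;a),\quad(a,0_L;f),\quad(0_R,f;0_L).$$

*The configurations in $\mathcal C$ with $a$, $e$ or $b$ on top are*

$$(a,b),\quad(ae,b),\quad(ae,b0),\quad(a,b0),\quad(a,b0f). \tag{3}$$

*(S4) If $M$ halts, then $\mathcal C$ is finite. Otherwise, the stacks occurring in $\mathcal C$ contain arbitrarily many disjoint copies of the word $123$.*

**Proof.** *Instructions.* Store a counter value $n$ as the first $2n+1$ letters of $0\,1234\,1234\cdots$. Each data letter has a unique successor in this sequence. A counter is zero exactly when its last letter is $0$.

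Execute each command in four phases, acting on the left, right, left and right stack. The two operations on a stack are push, push for an increment of its counter, pop, pop for a decrement, and push, pop otherwise.

An *instruction* $\iota$ consists of a command, a phase and the letter $d\in\{1,2,3,4\}$ that is pushed or popped. For a push, the *entry letters* are the predecessors of $d$ and the *exit letter* is $d$. For a pop, these roles are exchanged. No letter is both an entry and an exit letter of the same instruction.

Let $\iota,\kappa$ act on different stacks, whose top data letters are $u,w$ respectively. Say that $\kappa$ *follows* $\iota$ at these letters if $u$ is an exit letter of $\iota$, $w$ is an entry letter of $\kappa$, and one of the following holds:

- $\kappa$ is the next phase of the same command;
- $\iota$ ends a command entering some state, $\kappa$ begins a command leaving that state, and any tests in these two commands agree with $u,w$.

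Add a dummy right instruction $\kappa_0$, which is followed only by the first instruction $\iota_1$ of the run, at the letters $0,0$.

For given $\iota,u,w$, at most one instruction follows or precedes $\iota$. Indeed, $u$ decides which of the two is possible. The phase, together with determinism or reversibility, then fixes the command, and $w$ fixes the letter. The dummy causes no conflict because no command enters the initial state.

*Rules.* For each instruction $\iota$, add letters to the alphabet of the stack on which $\iota$ does not act. These are $[\iota,w]$ for each data letter $w$ of that stack and, unless $\iota=\kappa_0$, a letter $\iota^*$. The rules are those in (S3) together with

1. $(u,d;\iota^*)$, where $d$ is the letter of $\iota$ and $u$ is a predecessor of $d$;
2. $([\iota,w],\iota^*;u)$, for all data letters $u$ of the stack of $\iota$ and $w$ of the other stack;
3. $(u,[\kappa,u];[\iota,w])$ and $(w,[\iota,w];[\kappa,u])$, whenever $\kappa$ follows $\iota$ at $u,w$;
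4. $(0_L,[\kappa_0,0_L];0_R)$.

Property (S1) is immediate. For (S2), note that $[\kappa,u]$ can be adjacent only to $u$ and $\kappa^*$, and that $\kappa^*$ is adjacent only to letters $[\kappa,\cdot]$. We check each kind of third entry.

- For $\iota^*,a,e,b,f$, the set $\mathbf P$ is a singleton outside $\mathbf N$.
- For $[\iota,w]$, the set $\mathbf N$ consists of data letters. By the uniqueness above, $\mathbf P$ has exactly one letter $[\kappa,u]$ for each $u\in\mathbf N$.
- For a data letter, rules of type 2 put bracketed letters into $\mathbf N$ and their starred letters into $\mathbf P$. For $0_L$ there is also the pair $0_R\prec f$. For $0_R$ there are also the pairs $a\prec e$ and $0_L\prec[\kappa_0,0_L]$. In each extra pair, the second letter has no other neighbor and the first has no starred neighbor.

*The reachable configurations.* By (S2), every configuration allows at most one move on each stack. The configuration $(a,b)$ allows only a left move. Thus $\mathcal C$ is a path without repetitions, on which left and right moves alternate. It begins with (3) and continues with

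$$(a0,b0f),\quad(a0,b0),\quad(a0[\kappa_0,0],\,b0),\quad(a0[\kappa_0,0],\,b0[\iota_1,0]).$$

Suppose that $\iota$ follows $\kappa$, that the stack of $\iota$ has top $[\kappa,u]$, and that $[\iota,w]$ has just been pushed onto the other stack. The next four moves pop $[\kappa,u]$, push $\iota^*$, execute $\iota$ and pop $\iota^*$. Let $u'$ be the new top of the stack of $\iota$. If some $\kappa'$ follows $\iota$ at $u',w$, the next move pushes $[\kappa',u']$, and we are in the same situation with the stacks exchanged. Otherwise the path ends.

So the path traces the run of $M$, never again exposes $a$, $e$ or $b$, and is finite exactly when $M$ halts. Each stack has at most three letters that are not data letters. An infinite path therefore contains arbitrarily long data words. This proves (S3) and (S4). ∎

## Appendix D. Proof of Proposition 7

### D.1 The Graphs

To *link* two nodes of a DAG means to add a new source whose only children are these two nodes. Take the system of Lemma 9 and let $\mathbf U=\mathbf L\cup\mathbf R\cup\{s,t,c\}$. Define two DAGs on $\mathbf U$ by their parent sets:

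| node | $s$ | $t$ | $c$ | $w\in\mathbf L$ | $w\in\mathbf R$ |
|---|---|---|---|---|---|
| first DAG | $\emptyset$ | $\{a\}$ | $\{b,s\}$ | $\{s\}$ | $\mathbf P_w\cup\{s\}$ |
| second DAG | $\{t\}$ | $\emptyset$ | $\{s,t\}$ | $\mathbf P_w\cup\{c\}$ | $\{c\}$ |

Obtain $\mathcal G^\circ$ from the first DAG by linking

- adjacent letters of $\mathbf L$;
- $z\in\mathbf L\setminus\{e\}$ and $w\in\mathbf R\setminus\{b\}$, whenever $z\notin\mathbf N_w\cup\mathbf P_w$;
- any two letters of $\mathbf R\setminus\{b\}$, and also $b$ and $0_R$;
- $t$ and every other node of $\mathbf U$ except $s$ and $a$.

Obtain $\mathcal H^\circ$ from the second DAG by linking

- adjacent letters of $\mathbf R$;
- $z\in\mathbf R$ and $w\in\mathbf L$, whenever $z\notin\mathbf N_w\cup\mathbf P_w$;
- any two letters of $\mathbf L$.

To form $\mathcal G_0$, append the link nodes of $\mathcal H^\circ$ to $\mathcal G^\circ$ one at a time, giving each of them all earlier nodes as parents. Form $\mathcal H_0$ from $\mathcal H^\circ$ in the same way. Then (2) holds. A distribution is Markov with respect to $\mathcal G_0$ exactly when its marginal on the nodes of $\mathcal G^\circ$ is Markov with respect to $\mathcal G^\circ$, and likewise for $\mathcal H_0$.

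### D.2 Proof of (i)

Fix a distribution in $\mathcal M(\mathcal G_0,\mathcal H_0)$. We first show that

$$u\perp\!\!\!\perp w\mid v,s,c\qquad\text{for every rule }(u,v;w). \tag{4}$$

Suppose $u,v\in\mathbf L$, and consider $\mathcal G^\circ$. Paths through the source $s$ are blocked. An open path can therefore use only link nodes and nodes of $\mathbf B=\{u,w,e,b,c\}\cup\mathbf P_w$.

- If the rule is not $(a,0_L;f)$, then by (S2) and (S3) neither $u$ nor $v$ is linked to a node of $\mathbf B\setminus\{u,v\}$, and $u$ has no child in $\mathbf B$. A path from $u$ must go to $v$ and leave it along an outgoing edge. It is blocked at $v$.
- If the rule is $(a,0_L;f)$, then $f$ has no children and is linked to no node of $\mathbf B$. The path must end with $0_L\to f$ and is blocked at $0_L$.

For $u,v\in\mathbf R$, use $\mathcal H^\circ$. There, paths between letters that pass through $c$ are blocked, and the first argument applies with $\mathbf B=\{u,w\}\cup\mathbf P_w$. This proves (4).

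The same restriction to ancestors gives

$$1_L\perp\!\!\!\perp3_L\mid s,c,\qquad a\perp\!\!\!\perp c\mid b,s,\qquad t\perp\!\!\!\perp s\mid a \tag{5}$$

from $\mathcal G^\circ$, and

$$1_R\perp\!\!\!\perp3_R\mid s,c,\qquad a\perp\!\!\!\perp s\mid c \tag{6}$$

from $\mathcal H^\circ$.

For each letter $u$, define an orthogonal projection on $L^2$ by

$$\Pi_u=\mathbf E[\,\cdot\mid X_u,X_s,X_c]-\mathbf E[\,\cdot\mid X_s,X_c].$$

Then $\Pi_u\Pi_w=0$ is equivalent to $u\perp\!\!\!\perp w\mid s,c$. Statement (4) gives $\Pi_u\Pi_w=\Pi_u\Pi_v\Pi_w$ and, by taking adjoints, $\Pi_w\Pi_u=\Pi_w\Pi_v\Pi_u$.

Assign to the configuration $(u_1\cdots u_m,\;w_1\cdots w_n)$ the operator

$$\Pi_{u_1}\cdots\Pi_{u_m}\Pi_{w_n}\cdots\Pi_{w_1}.$$

No move changes this operator, so it equals $\Pi_a\Pi_b$ throughout $\mathcal C$.

In either alphabet we have $\Pi_1\Pi_3=0$, by (5) and (6). Hence

$$\|\Pi_3\Pi_2\Pi_1\|=\|\Pi_1\Pi_2\Pi_3\|=\|\Pi_1(\Pi_2-\tfrac12\mathrm{Id})\Pi_3\|\le\tfrac12 .$$

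If $M$ does not halt, (S4) gives $\|\Pi_a\Pi_b\|\le2^{-n}$ for every $n$. Thus $a\perp\!\!\!\perp b\mid s,c$.

Intersection with $a\perp\!\!\!\perp c\mid b,s$ yields $a\perp\!\!\!\perp c\mid s$. Intersection with $a\perp\!\!\!\perp s\mid c$ then yields $a\perp\!\!\!\perp s$. Together with $t\perp\!\!\!\perp s\mid a$, this gives $t\perp\!\!\!\perp s$. ∎

### D.3 Proof of (ii)

**Lemma 10.** *Consider a DAG on $n\ge2$ nodes, some of whose pairs are to be linked. Let $X$ be Gaussian on these nodes, with residuals $E_v=X_v-\mathbf E[X_v\mid X_{\mathbf{PA}_v}]$. Suppose that the covariance matrix $\Omega$ of the residuals satisfies $\|\Omega-\mathrm{Id}\|<1/(2n)$ in operator norm, and that $\Omega_{uv}=0$ for all unlinked $u\ne v$. Then $X$ is the marginal of a Gaussian distribution that is Markov with respect to the DAG with the links added.*

**Proof.** Put $\eta=1/(2n)$. Give the link of $u$ and $v$ an independent Gaussian vector with covariance

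$$\begin{pmatrix}\eta\,\mathrm{Id}&\Omega_{uv}\\ \Omega_{vu}&\eta\,\mathrm{Id}\end{pmatrix}.$$

Give a node $v$ with $k$ links an independent noise with covariance $\Omega_{vv}-k\eta\,\mathrm{Id}$. All these matrices are positive definite. Adding to each noise the corresponding parts of its link vectors produces residuals with covariance $\Omega$. The regression equations of $X$ now define the required distribution. ∎

*The distribution.* Assume that $M$ halts. Introduce one coordinate for each stack occurring in $\mathcal C$, and assign it to the top letter of that stack. A letter that receives no coordinate gets an independent dummy coordinate. The letters $a,e,b,0_R$ each receive exactly one.

Let $h$ exceed the total length of every configuration in $\mathcal C$, and let $\varepsilon>0$ be small. Define a symmetric matrix $\Sigma$ with unit diagonal by

$$\Sigma_{\sigma,\sigma v}=\varepsilon\quad\text{if both stacks occur},\qquad
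\Sigma_{\sigma,\tau}=\varepsilon^{\,h-|\sigma|-|\tau|}\quad\text{if }(\sigma,\tau)\in\mathcal C,$$

with zeros elsewhere. Write $\Sigma_{uw}$ for the block belonging to two letters. By (S1), $\Sigma_{uu}=\mathrm{Id}$. Blocks of distinct nonadjacent letters of the same alphabet vanish. Moreover,

$$\Sigma_{uw}=\Sigma_{uv}\Sigma_{vv}^{-1}\Sigma_{vw}\qquad\text{for every rule }(u,v;w). \tag{7}$$

To see this, let $\sigma$ have top $u$ and $\tau$ have top $w$. By (S1), the corresponding entry on the right is $\varepsilon\Sigma_{\sigma v,\tau}$, or zero if $\sigma v$ does not occur. The stacks $\sigma,\tau$ form a configuration in $\mathcal C$ exactly when $\sigma v,\tau$ do, and in that case the exponents agree.

Let $Y\sim\mathcal N(0,\Sigma)$ and $\gamma=\mathrm{Cov}(Y,Y_b)$. By (S3), the nonzero entries of $\gamma$ are

$$\gamma_b=1,\qquad\gamma_{0_R}=\varepsilon,\qquad\gamma_e=\varepsilon^{h-3},\qquad\gamma_a=\varepsilon^{h-2}.$$

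Independently of $Y$, take jointly normal $X_s,X_t,X_c$ with unit variances and

$$\mathrm{Cov}(X_s,X_c)=\mathrm{Cov}(X_t,X_c)=\varepsilon,\qquad
\mathrm{Cov}(X_s,X_t)=\frac{\varepsilon^{2h}}{1+\varepsilon^{2h-2}}>0. \tag{8}$$

Set $X_{\mathbf L\cup\mathbf R}=Y+\varepsilon\gamma X_c$. As $\varepsilon\to0$, the dimension stays fixed and the covariance of $X_{\mathbf U}$ tends to the identity. So do the residual covariances for both DAGs. To apply Lemma 10, it remains to check the unlinked pairs.

*The second DAG.* The residuals of $t,s,c$ are mutually uncorrelated. The residuals of the letters are functions of $Y$, and hence independent of these three. For $z\in\mathbf R$ we have $E_z=Y_z$, which settles nonadjacent letters of $\mathbf R$.

For $w\in\mathbf L$, the letters of $\mathbf P_w$ are uncorrelated under $\Sigma$, by (S2). Therefore

$$\mathrm{Cov}(E_z,E_w)=\Sigma_{zw}-\sum_{v\in\mathbf P_w}\Sigma_{zv}\Sigma_{vv}^{-1}\Sigma_{vw}. \tag{9}$$

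This vanishes for $z\in\mathbf P_w$. By (S2) and (7), it also vanishes for $z\in\mathbf N_w$.

*The first DAG.* Given $X_s$, the letters have covariance

$$\tilde\Sigma=\Sigma+\varepsilon^2(1-\varepsilon^2)\gamma\gamma^{\mathsf T}.$$

This differs from $\Sigma$ only in blocks whose two letters both lie in $\{a,e,b,0_R\}$. In particular, nonadjacent letters of $\mathbf L$ have uncorrelated residuals. Formula (9) thus holds for $z\in\mathbf L$ and $w\in\mathbf R$, with $\tilde\Sigma$ in place of $\Sigma$.

Among the rules with $u,v\in\mathbf L$, only $(a,e;b)$ and $(a,e;0_R)$ involve a changed block in (7). For $x\in\{e,b,0_R\}$ we have $\Sigma_{ax}=\varepsilon\Sigma_{ex}$. Since $\gamma_a=\varepsilon\gamma_e$, also $\tilde\Sigma_{ax}=\varepsilon\tilde\Sigma_{ex}$. So $\tilde\Sigma$ satisfies (7) for these two rules as well. The remaining unlinked pairs are handled as follows.

- For $w\in\mathbf R$ and $z\in\mathbf N_w\cup\mathbf P_w$, expression (9) vanishes as before.
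- For $z=e$ and $w\in\mathbf R\setminus\{b,0_R\}$, every term of (9) is zero by (S3). The same holds for $w=b$ and $z\in\mathbf L\setminus\{a,e\}$.
- Hence $E_b$ is uncorrelated with $X_s$ and with all of $X_{\mathbf L}$. For $w\in\mathbf R\setminus\{b,0_R\}$ it is also uncorrelated with $X_w$, because $\tilde\Sigma_{bw}$ and $\tilde\Sigma_{ew}$ vanish. So it is uncorrelated with $E_w$.
- We have $X_{\mathbf L\cup\mathbf R}=(Y-\gamma Y_b)+\gamma X_b$, and the first summand is independent of $(X_b,X_s,X_c)$. So $E_c$ is uncorrelated with $X_s$, with all letters, and hence with their residuals.
- We have $\mathrm{Cov}(X_s,X_a)=\mathrm{Cov}(X_t,X_a)=\varepsilon^h$ and $\mathrm{Var}(X_a)=1+\varepsilon^{2h-2}$. By (8), $E_t$ is uncorrelated with $X_s$ as well as with $X_a$, and hence with $E_s$ and $E_a$.
- Every node other than $s,t$ has $s$ as a parent, so its residual is uncorrelated with $E_s$.

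Lemma 10 now extends $X_{\mathbf U}$ to the link nodes of $\mathcal G^\circ$ and, separately, to those of $\mathcal H^\circ$. Make the two extensions conditionally independent given $X_{\mathbf U}$. The result is a Gaussian distribution in $\mathcal M(\mathcal G_0,\mathcal H_0)$, and $X_s,X_t$ are correlated by (8). ∎

## Appendix E. Proof of Proposition 8

In $\mathcal G_1$, subdivide every reversed edge by a new node, and let $\mathbf Z$ be the set of these nodes. Add two more nodes $m,m'$.

- The graph $\mathcal G$ is the subdivided graph together with $\mathbf{PA}_{m'}=\mathbf Z$ and $\mathbf{PA}_m=\mathbf V\cup\{m'\}$.
- The graph $\mathcal H$ is $\mathcal H_1$ together with $\mathbf{PA}_m=\mathbf V$, $\mathbf{PA}_z=\{m\}$ for $z\in\mathbf Z$, and $\mathbf{PA}_{m'}=\mathbf V\cup\mathbf Z\cup\{m\}$.

Both graphs are acyclic, only the edge between $m$ and $m'$ is reversed, and (iii) holds.

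For (i), note that in $\mathcal H$ no node of $\mathbf V$ has a parent outside $\mathbf V$. In $\mathcal G$, integrate out $m$, then $m'$, then $\mathbf Z$. At that point each node of $\mathbf Z$ has one parent and one child, so the result factorizes according to $\mathcal G_1$.

For (ii), observe that an edge can be subdivided in any Gaussian model. Suppose the equation for $X_v$ contains a term $BX_u$ and has noise covariance $\Psi$. Replace $X_u$ in that equation by the new variable $X_u+\eta\xi$, with $\xi$ independent and standard normal, and replace $\Psi$ by $\Psi-\eta^2BB^{\mathsf T}$. For small $\eta>0$ this matrix is positive definite, and the law of the old variables is unchanged. In this way we extend the given distribution to $\mathbf V\cup\mathbf Z$.

Next, for small $\eta>0$, represent this law as $X_{\mathbf V\cup\mathbf Z}=X_m+\eta\xi'$, with $X_m$ Gaussian and $\xi'$ independent and standard normal. Given $X_m$, all coordinates of $X_{\mathbf V\cup\mathbf Z}$ are independent, as $\mathcal H$ requires of $\mathbf Z$.

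Finally, regress $X_m$ on $X_{\mathbf V}$ and $X_{\mathbf Z}$. Treat $\mathbf Z$ as a single node and subdivide the edge $\mathbf Z\to m$ to obtain $X_{m'}$. The resulting distribution is Markov with respect to $\mathcal G$. It is also Markov with respect to $\mathcal H$, which places no restriction on $m'$. ∎

## Appendix F. Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Apply Proposition 8 to the graphs of Section 3.2. Let $q$ be the number of nodes outside $\mathbf I=\bigcup_k\mathbf I_k$. No node of $\mathbf I$ lies on a reversed edge. Hence $q$ does not depend on $N$, and each node of $\mathbf I$ has at most five edges in each graph. This proves (a).

(b) Fix a distribution in $\mathcal M(\mathcal G,\mathcal H)$. Its marginal lies in $\mathcal M(\mathcal G_1,\mathcal H_1)$. Consider the factorizations along the topological orders of Section 3.2.

In $\mathcal G_1$, only $s_k$ among the nodes of $\mathbf S_k$ has parents outside $\mathbf S_k$. So the law of $\mathbf S_k$ is Markov with respect to $\mathcal G_0$, and $t_k\perp\!\!\!\perp\mathbf I_k\mid s_k$.

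In $\mathcal H_1$, only $t_k$ and $s_k$ have outside parents, and they can be placed before the rest of $\mathbf S_k$. By (2), $\mathcal H_0$ does not restrict their joint law. So the law of $\mathbf S_k$ is also Markov with respect to $\mathcal H_0$.

Proposition 7(i) gives $t_k\perp\!\!\!\perp s_k$, and therefore $t_k\perp\!\!\!\perp\mathbf I_k$. By symmetry, $t'_k\perp\!\!\!\perp\mathbf I_k$. Thus every $i\in\mathbf I$ is independent of its single parent in $\mathcal G$, and also of its single parent in $\mathcal H$.

Let $j\neq i$ be any node. By (1), both graphs give $p(x_j\mid x_i)$ for the pair $(i,j)$. For the pair $(j,i)$, the factor of $i$ in either truncated factorization is $p(x_i)$, so both graphs give $p(x_i)$. Only pairs with both nodes outside $\mathbf I$ can be counted, and there are fewer than $q^2$ of them.

(c) Fix $i\in\mathbf I_k$ and $j\in\mathbf I_l$ with $k<l$. Let $X_{t_k}$ and $X_{t'_l}$ be standard normal with correlation $1/2$. Given these, draw the rest of $\mathbf S_k$ and of $\mathbf S'_l$ independently, each from the law of Proposition 7(ii) conditioned on its own terminal. Let $X_i$ and $X_j$ be $X_{s_k}$ and $X_{s'_l}$, respectively, plus independent standard normal noise. Let all other variables be independent and standard normal.

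Abbreviate $s=s_k$, $t=t_k$, $s'=s'_l$ and $t'=t'_l$. The density of the dependent variables is

$$p(x_i)\,p(x_s\mid x_i)\,p(x_{\mathbf S_k\setminus\{s\}}\mid x_s)\;p(x_{t'}\mid x_t)\;p(x_j\mid x_{t'})\,p(x_{s'}\mid x_j,x_{t'})\,p(x_{\mathbf S'_l\setminus\{s',t'\}}\mid x_{s'},x_{t'}).$$

By (2), it factorizes according to $\mathcal G_1$. By symmetry, it also factorizes according to $\mathcal H_1$.

The nodes $i,s,t,t',s',j$ form a Markov chain of jointly normal scalars with nonzero successive correlations. So $X_i$ and $X_j$ are correlated. The parent $t'_k$ of $i$ in $\mathcal G_1$ is independent of all other variables, and $j$ precedes $i$ in $\mathcal H_1$. Hence

$$p_{\mathcal G_1}(x_j\mid\mathrm{do}(x_i))=p(x_j\mid x_i)\ne p(x_j)=p_{\mathcal H_1}(x_j\mid\mathrm{do}(x_i)).$$

By symmetry, the graphs also disagree on $(j,i)$. Parts (ii) and (iii) of Proposition 8 carry both disagreements over to $\mathcal G,\mathcal H$. There are $K(K-1)N^2$ ordered pairs of nodes in different blocks. ∎

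**Proof of Corollary 5.** Throughout, take $N$ so large that $p\ge q^2$. Both graphs then have at most $6p$ edges.

(1) We may assume that $\delta$ is rational. Suppose that the error is at most $(1/2-\delta)\,p(p-1)$ whenever $p\ge p_0$. Fix $K\geq2$ with $K>1/\delta$. Given $M$, compute $N$ such that

$$p\ge p_0,\qquad q^2<\delta\,p(p-1),\qquad K(K-1)N^2>(1-\delta)\,p(p-1).$$

By Theorem 4, $M$ halts exactly when $A(\mathcal G,\mathcal H)>p(p-1)/2$. This would decide the halting problem.

(2) Suppose that such a function $r$ exists. Take $K=3$ and consider those $N$ for which also $6N^2>p^2/2$, as is the case for all large $N$. If $M$ halts, then $A>p^2/2$ for each of them. If $M$ does not halt, then $A\le r(p)\,q^2\le p^2/2$ for some of them. Searching for such an $N$ while running $M$ would decide the halting problem. ∎
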